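\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\mc}{\mathcal}

\title{A Short Proof of the Lower Bound for Multi-Armed Bandits
with Quantum Channel Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the best arm of a multi-armed bandit is a basic task in sequential
learning. Buchholz, K\"ubler and Sch\"olkopf proved that the classical lower
bound for this task survives superposition queries if every query draws fresh
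rewards whose randomness is hidden from the algorithm. Their proof couples two
decompositions of mixed states and tracks fidelity and purity along all reward
histories. Here we give a self-contained proof of little more than a page. It
is a hybrid argument whose one-step estimate is a completed square. The proof
improves the constant, and it extends to mean rewards that are known up to a
permutation, a case that they left open.
\end{abstract}

\section{Introduction}

The advantage that a quantum computer can draw from a black box depends on how
coherent the box is. With a unitary oracle, a marked item among $N$ can be found
in $O(\sqrt N)$ queries \cite{grover}, and this is optimal \cite{bbbv}. If the
oracle silently fails with a constant probability, order $N$ queries are needed,
as Regev and Schiff showed \cite{rs}.

The same contrast appears for multi-armed bandits, where a learner samples
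random rewards from $N$ arms in order to find the arm with the largest mean.
Wang, You, Li and Childs \cite{wylc} obtained a quadratic speedup when a unitary
oracle encodes the means in amplitudes. Buchholz, K\"ubler and Sch\"olkopf
\cite{bks} studied an oracle that accepts a superposition of arms but draws its
rewards classically, so that a query is a quantum channel. Their main theorem
says that the classical lower bound then continues to hold.

To our knowledge, the proof in \cite{bks} is the only one in the literature, and
it is long. The short argument of Regev and Schiff is not directly available,
because it compares each run of the algorithm with a noiseless reference run. In
a bandit problem all arms are noisy under all hypotheses, and the hypotheses may
differ only slightly.

Here we show that their argument can nevertheless be made to work. We purify the
reference run and compare it with a purification of a \emph{part} of the
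alternative run. If the right amount is discarded at each query, the squared
distance between the two vectors grows by at most the $\chi^2$ divergence of the
two reward distributions times the weight that the reference run puts on the
modified arm. Summing over queries and arms proves the theorem. Beyond
elementary linear algebra we use only that states have purifications and that
channels have isometric dilations.

Section~\ref{sec:setting} describes the model and states the results.
Section~\ref{sec:overview} explains the key lemma and its relation to earlier
work. The complete proof of the main theorem consists of
Appendices~\ref{app:lemma} and~\ref{app:main}, and Appendix~\ref{app:perm}
treats permutations.

\section{Setting and Main Results}\label{sec:setting}

We recall the classical problem, define the oracle of \cite{bks}, and then state
the two lower bounds.

\subsection{Classical bandits}

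There are $N\geq 2$ arms, and arm $i$ returns a $\mathrm{Ber}(p_i)$ distributed
reward. If the reward vector $\pp=(p_1,\dots,p_N)$ has a unique largest entry
$p^\ast$, its position is the best arm, and we set
\begin{equation}
H(\pp)=\sum_{i:\,p_i<p^\ast}(p^\ast-p_i)^{-2}.
\end{equation}
The task is to name the best arm with probability at least $1-\delta$. For fixed
$\delta$ and means in $[\eta,1-\eta]$ with fixed $\eta>0$, the number of pulls
needed is of order $H(\pp)$ up to logarithmic factors \cite{emm,mt}. This
remains so when $\pp$ is known up to a permutation \cite{abm,sjr}.

\subsection{Quantum bandits}

The algorithm works on a Hilbert space $\mc H$ made up of an arm register
$\mathbb C^N$, a reward qubit, and an arbitrary work space. Operators are always
extended by the identity to registers on which they do not act. For
$X\in\{0,1\}^N$ let $O_X\ket j\ket c=\ket j\ket{c\oplus X_j}$. The
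\emph{one-time oracle} with reward vector $\pp$ is the channel
\begin{equation}\label{eq:oracle}
\mc E^{\pp}(\rho)=\mathbb E\big[O_X\rho\, O_X^\dagger\big],
\qquad X_j\sim \mathrm{Ber}(p_j)\ \text{independent}.
\end{equation}
Flipping the reward qubit on arm $i$ alone is the reflection $O_i=\id-2\Pi_i$,
where $\Pi_i=\proj i\otimes\proj -$ and $\ket-=(\ket0-\ket1)/\sqrt2$. These
reflections commute and $O_X=\prod_{i:X_i=1}O_i$. By independence, the oracle is
therefore a product of commuting channels,
\begin{equation}\label{eq:product}
\mc E^{\pp}=\mc F_1^{p_1}\circ\dots\circ\mc F_N^{p_N},
\qquad \mc F_i^{p}(\rho)=(1-p)\rho+p\,O_i\rho\, O_i .
\end{equation}

An algorithm with $T$ queries consists of an initial state $\rho_0$, channels
$\Phi_1,\dots,\Phi_T$ on $\mc H$, and a POVM $(M_k)_{1\le k\le N}$, none of which
depends on $\pp$. This includes unitary algorithms, intermediate measurements and
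classical randomness. Its states and output probabilities are
\begin{equation}
\rho_0^{\pp}=\rho_0,\qquad
\rho_t^{\pp}=\Phi_t\big(\mc E^{\pp}(\rho_{t-1}^{\pp})\big),\qquad
\Pd_{\pp}(k)=\tr(M_k\rho_T^{\pp}).
\end{equation}
The role of the expected number of pulls of arm $i$ is played by its \emph{query
weight} $n_i(\pp)$. Since $\sum_i\Pi_i\le\id$, the weights add up to at most $T$:
\begin{equation}\label{eq:budget}
n_i(\pp)=\sum_{t=0}^{T-1}\tr(\Pi_i\rho_t^{\pp}),
\qquad \sum_{i=1}^N n_i(\pp)\le T.
\end{equation}

\subsection{Main results}

We use the hard instances of \cite{bks}, which go back to \cite{mt}. Fix
$1>p_0>p_1>p_2\ge\dots\ge p_N\ge0$ and write $\Delta_i=p_0-p_i$. Let
$\pp^0=(p_1,\dots,p_N)$, and for $1\le i\le N$ let $\pp^i$ be $\pp^0$ with its
$i$-th entry raised to $p_0$. The best arm is $1$ for $\pp^0$ and $i$ for
$\pp^i$, and $H(\pp^1)=\sum_{i\ge2}\Delta_i^{-2}$.

\begin{theorem}\label{th:main}
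Let $0\le\delta<1/2$. If an algorithm with $T$ queries to the oracle
\eqref{eq:oracle} finds the best arm with probability at least $1-\delta$ for
each of the reward vectors $\pp^0,\dots,\pp^N$, then
\begin{equation}
T\ \ge\ \Big(1-2\sqrt{\delta(1-\delta)}\Big)\,p_0(1-p_0)
\sum_{i=2}^N\Delta_i^{-2}.
\end{equation}
In particular, if the means lie in $[\eta,1-\eta]$, then
$T\ge c(\delta,\eta)H(\pp^1)$ with
$c(\delta,\eta)=\eta(1-\eta)\big(1-2\sqrt{\delta(1-\delta)}\big)$.
\end{theorem}

This is the main theorem of \cite{bks}, stated there informally as Theorem~6 and
precisely as Theorem~10. The constant obtained there is the smaller number
$\big(\eta(1-2\sqrt{\delta(1-\delta)})/20\big)^2$, under the condition
$\Delta_N^2<\eta/2$. We need neither this condition nor their normalization
$p_0-p_1=p_1-p_2$.

The authors of \cite{bks} suggest, in their Section~3, extending the bound to
means that are known up to a permutation. Our argument gives this as well.

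\begin{theorem}\label{th:perm}
Let $0\le\delta<1/2$, and let $\pp\in[0,1)^N$ have a unique largest entry
$p^\ast$. If an algorithm with $T$ queries to the oracle \eqref{eq:oracle} finds
the best arm with probability at least $1-\delta$ for every permutation of
$\pp$, then
\begin{equation}
T\ \ge\ \Big(\sqrt{1-\delta}-\sqrt{1/2}\Big)^2\,p^\ast(1-p^\ast)\,H(\pp).
\end{equation}
\end{theorem}

So the $\Omega(H(\pp))$ bound of \cite[Theorem~6]{bks} holds for every single
$\pp\in[\eta,1-\eta]^N$ with a unique best arm, with a constant that depends
only on $\delta$ and $\eta$.

\begin{remark}
The bit flip may be replaced by any self-adjoint unitary $U$ on a reward
register of any dimension, for instance by a phase flip. One puts
$\Pi_i=\proj i\otimes(\id-U)/2$, and the proofs are unchanged. This is also the
class of oracles covered by the key Lemmas~1 and~2 of \cite{bks}.
\end{remark}

\section{Proof techniques and overview}\label{sec:overview}

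By \eqref{eq:budget}, Theorem~\ref{th:main} follows once we know that
$n_i(\pp^0)$ is at least of order $\Delta_i^{-2}$ for each $i\ge2$. It is
essential that all these weights belong to the same run. We first describe why
this is the difficult point and then state the lemma that settles it. The
discussion around the lemma is motivation and is not used in the proofs.

\subsection{Earlier approaches}

Compare the reference run, with rewards $\pp^0$, to the alternative run, with
rewards $\pp^i$. A query lowers their root fidelity by at most a constant times
$\Delta_i^2\sqrt{ww'}$, where $w$ and $w'$ are the current weights of arm $i$ in
the two runs \cite[Lemma~1]{bks}. The weights $w'$ come from a different run for
each $i$, so they share no budget. Bounding them by one loses a factor $\sqrt N$
\cite[Corollary~3]{bks}.

To remove $w'$, the proof in \cite[Appendices~F and~H]{bks} decomposes both
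mixed states along reward histories and couples the decompositions. It perturbs
one of them so that lost fidelity can be charged to lost purity. It then inserts
a decay factor and a stopping rule, and bounds four resulting error terms.

For faulty search, Regev and Schiff \cite{rs} remove $w'$ in a simpler way. In
our notation, they write
\begin{equation}\label{eq:rs}
\mc F_i^q(\rho)=(\id-2q\Pi_i)\rho(\id-2q\Pi_i)+4q(1-q)\,\Pi_i\rho\,\Pi_i
\end{equation}
and discard the last term. What remains of the alternative run is a
subnormalized vector, and they track its squared distance from the pure
reference state. The loss of norm contributes a negative multiple of $w'$, which
absorbs the mixed term $\sqrt{ww'}$. Agarwal, Rao and Song \cite{ars} recently
extended this to general Boolean functions, again with the identity as the
reference oracle. Rosmanis \cite{ros,ros2} treats search under depolarizing
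noise, where no run stays pure. He purifies the noise and separates the branches
in which it reveals the marked item.

\subsection{Discarding a small part of the channel}

We also purify, and we keep the progress measure of Regev and Schiff. Discarding
the whole last term of \eqref{eq:rs} would now be too wasteful, because it would
separate the two vectors even when the two oracles are equal. We discard only an
amount of order $(p-q)^2$. Below, $\tr_E$ is the partial trace over all
registers other than $\mc H$, and $\le$ between operators is the positive
semidefinite order.

\begin{lemma}\label{le:key}
Fix an arm $i$, let $p\in[0,1]$ and $q\in(0,1)$, and put
$\kappa=\frac{(p-q)^2}{q(1-q)}$. There are linear maps
$V,W\colon\mc H\to\mc H\otimes\mathbb C^2$ such that for all $\rho\ge0$
\begin{equation}\label{eq:dilate}
\tr_E(V\rho V^\dagger)=\mc F_i^p(\rho),\qquad
\tr_E(W\rho W^\dagger)\le\mc F_i^q(\rho),
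\end{equation}
and such that for every auxiliary space $\mc K$ and all vectors
$\psi,\varphi\in\mc H\otimes\mc K$
\begin{equation}\label{eq:step}
\|V\psi-W\varphi\|^2\le\|\psi-\varphi\|^2+\kappa\,\|\Pi_i\psi\|^2 .
\end{equation}
\end{lemma}

\begin{remark}
We comment on the statement and its origins.
\begin{enumerate}
\item The increment in \eqref{eq:step} does not involve $\varphi$. Iterating it
therefore produces the query weight of the reference run alone. The coefficient
$\kappa$ is the $\chi^2$ divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(q)$.
\item The case $p=0$ is Claim~2 and Lemma~5 of \cite{rs}. The subnormalized
vector, the squared distance and the completion of the square are their ideas.
What we add is the choice of $V$ and $W$ for a noisy reference oracle.
\item Optimizing over dilations is a familiar tool in noisy metrology
\cite{fi,emd}, and it underlies \cite[Lemma~1]{bks}. Damping at a rate of order
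$\Delta_i^2$ also occurs in \cite{bks}, as a scalar factor attached to each
reward history. Here the damping is part of the linear map $W$, so no histories
are needed.
\end{enumerate}
\end{remark}

\section{Discussion}

We have reduced the lower bound for one-time oracles to a single identity for
two vectors in the plane. The resulting comparison of two runs
(Proposition~\ref{prop:key} below) can be used like the change-of-measure
inequalities of classical bandit theory \cite{kcg}. This is why the classical
symmetrization argument carries over and gives Theorem~\ref{th:perm}.

Two questions are not addressed. First, our constant stays bounded as
$\delta\to0$, like that of \cite{bks}, whereas the classical lower bound grows
like $\log(1/\delta)$. Second, the proof needs fresh rewards at every query. It
therefore says nothing about Conjecture~1 of \cite{bks}, in which one
realization of the rewards can be queried repeatedly.

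\appendix

\section{Proof of Lemma~\ref{le:key}}\label{app:lemma}

\begin{proof}
Write $\Pi=\Pi_i$ and $\Pi^\perp=\id-\Pi$. For $w=(w_0,w_1)\in\mathbb R^2$
define
\[
V_w\psi=\Pi^\perp\psi\otimes\ket0+\Pi\psi\otimes\big(w_0\ket0+w_1\ket1\big).
\]
Since $O_i=\Pi^\perp-\Pi$, we have
\begin{align*}
\mc F_i^p(\rho)&=\Pi^\perp\rho\,\Pi^\perp
+(1-2p)\big(\Pi\rho\,\Pi^\perp+\Pi^\perp\rho\,\Pi\big)+\Pi\rho\,\Pi,\\
\tr_E(V_w\rho V_w^\dagger)&=\Pi^\perp\rho\,\Pi^\perp
+w_0\big(\Pi\rho\,\Pi^\perp+\Pi^\perp\rho\,\Pi\big)+\|w\|^2\,\Pi\rho\,\Pi .
\end{align*}
Put $a=1-2p$ and $b=1-2q$. Then $V=V_u$ and $W=V_v$ satisfy \eqref{eq:dilate}
whenever $u_0=a$, $\|u\|=1$ and $v_0=b$, $\|v\|\le1$. We choose
\[
u=\big(a,\ \sqrt{1-a^2}\big),\qquad
v=\big(b,\ \lambda\sqrt{1-a^2}\big),\qquad
\lambda=\frac{1-b^2}{1-ab},
\]
which is well defined because $|a|\le1$ and $|b|<1$. Note that
$\kappa=(a-b)^2/(1-b^2)$. The identity $(1-ab)^2-(1-a^2)(1-b^2)=(a-b)^2$ gives
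\begin{align*}
1-\langle u,v\rangle&=(1-ab)-\lambda(1-a^2)
=\frac{(a-b)^2}{1-ab}=\kappa\lambda,\\
1-\|v\|^2&=(1-b^2)-\lambda^2(1-a^2)
=\frac{(1-b^2)(a-b)^2}{(1-ab)^2}=\kappa\lambda^2 .
\end{align*}
In particular $\|v\|\le1$, which proves \eqref{eq:dilate}. From
$V_w^\dagger V_{w'}=\Pi^\perp+\langle w,w'\rangle\Pi$ we obtain
\[
V^\dagger V=\id,\qquad V^\dagger W=\id-\kappa\lambda\Pi,\qquad
W^\dagger W=\id-\kappa\lambda^2\Pi .
\]
Therefore
\begin{align*}
\|V\psi-W\varphi\|^2
&=\|\psi-\varphi\|^2
+2\kappa\lambda\operatorname{Re}\langle\Pi\psi,\Pi\varphi\rangle
-\kappa\lambda^2\|\Pi\varphi\|^2\\
&=\|\psi-\varphi\|^2+\kappa\|\Pi\psi\|^2
-\kappa\|\Pi\psi-\lambda\Pi\varphi\|^2 .
\end{align*}
Dropping the last term gives \eqref{eq:step}.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Iterating the lemma yields the following comparison of two runs.

\begin{proposition}\label{prop:key}
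Let $\pp,\qq\in[0,1]^N$ agree outside the entry $i$, and let $0<q_i<1$. For
every algorithm and every output $k$,
\begin{equation}\label{eq:key}
\sqrt{\Pd_{\pp}(k)}-\sqrt{\Pd_{\qq}(k)}
\ \le\ \sqrt{\frac{(p_i-q_i)^2}{q_i(1-q_i)}\;n_i(\pp)} .
\end{equation}
\end{proposition}

We first deduce the theorem and then prove the proposition.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $i\ge2$. Correctness gives $\Pd_{\pp^0}(1)\ge1-\delta$ and
$\Pd_{\pp^i}(1)\le\delta$. Applying \eqref{eq:key} to $\pp^0$ and $\pp^i$ with
$k=1$, and using $\delta<1/2$, we find
\[
n_i(\pp^0)\ge\big(\sqrt{1-\delta}-\sqrt\delta\big)^2\,p_0(1-p_0)\,\Delta_i^{-2}.
\]
The first factor equals $1-2\sqrt{\delta(1-\delta)}$. Now sum over $i\ge2$ and
use \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $V$, $W$ and $\kappa$ from Lemma~\ref{le:key} with $p=p_i$ and $q=q_i$. By
\eqref{eq:product} we have $\mc E^{\pp}=\mc G\circ\mc F_i^{p_i}$ and
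$\mc E^{\qq}=\mc G\circ\mc F_i^{q_i}$, where the channel $\mc G$ collects the
other arms. Let $B_t$ be a Stinespring isometry of $\Phi_t\circ\mc G$, that is,
$\tr_E(B_t\rho B_t^\dagger)=\Phi_t(\mc G(\rho))$. Let $\psi_0=\varphi_0$ be a
purification of $\rho_0$, and set
\[
\psi_t=B_tV\psi_{t-1},\qquad \varphi_t=B_tW\varphi_{t-1}.
\]
Each map acts on $\mc H$ and appends a new environment register, the same one in
both sequences. Earlier environment registers are left untouched. Channels
preserve the order $\le$, so \eqref{eq:dilate} and induction on $t$ give
\begin{equation}\label{eq:marginals}
\tr_E\proj{\psi_t}=\rho_t^{\pp},\qquad \tr_E\proj{\varphi_t}\le\rho_t^{\qq}.
\end{equation}
Since $B_t$ is an isometry, \eqref{eq:step} and \eqref{eq:marginals} show that
\[
\|\psi_t-\varphi_t\|^2\le\|\psi_{t-1}-\varphi_{t-1}\|^2
+\kappa\tr(\Pi_i\rho_{t-1}^{\pp}),
\]
and hence $\|\psi_T-\varphi_T\|^2\le\kappa\,n_i(\pp)$. Finally, by
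\eqref{eq:marginals}, the triangle inequality and $0\le M_k\le\id$,
\[
\sqrt{\Pd_{\pp}(k)}=\|M_k^{1/2}\psi_T\|
\le\|M_k^{1/2}\varphi_T\|+\|\psi_T-\varphi_T\|
\le\sqrt{\Pd_{\qq}(k)}+\sqrt{\kappa\,n_i(\pp)} .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:perm}}\label{app:perm}

We combine Proposition~\ref{prop:key} with two devices from the classical
literature: symmetrizing the algorithm \cite{sjr}, and comparing with an
instance in which the best arm is tied (see, e.g., \cite{clq,yzz}).

\begin{proof}
We may assume that $p_1=p^\ast$. For a permutation $\pi$ and a reward vector
$\qq$ write $(\qq\circ\pi)_j=q_{\pi(j)}$. Applying $\ket j\mapsto\ket{\pi(j)}$
before a call to $\mc E^{\qq}$ and its inverse afterwards implements
$\mc E^{\qq\circ\pi}$. Define a new algorithm with $T$ queries as follows. It
stores a uniformly random $\pi$ in its work space, runs the given algorithm on
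the relabelled oracle, and outputs $\pi(j)$ when that algorithm outputs $j$. We
denote its query weights by $n_i'$. Its output probabilities are
\begin{equation}\label{eq:sym}
\Pd'_{\qq}(k)=\frac1{N!}\sum_\pi\Pd_{\qq\circ\pi}\big(\pi^{-1}(k)\big).
\end{equation}
The best arm of $\pp\circ\pi$ is $\pi^{-1}(1)$, so $\Pd'_{\pp}(1)\ge1-\delta$.

Fix $i\ge2$, and let $\qq$ be $\pp$ with its $i$-th entry raised to
$p^\ast\in(0,1)$. The transposition $\tau$ of $1$ and $i$ satisfies
$\qq\circ\tau=\qq$. Substituting $\tau\circ\pi$ for $\pi$ in \eqref{eq:sym}
shows that $\Pd'_{\qq}(1)=\Pd'_{\qq}(i)$, and so $\Pd'_{\qq}(1)\le1/2$.
Proposition~\ref{prop:key}, applied to the new algorithm with $k=1$, gives
\[
n_i'(\pp)\ge\Big(\sqrt{1-\delta}-\sqrt{1/2}\Big)^2\,
\frac{p^\ast(1-p^\ast)}{(p^\ast-p_i)^2}.
\]
Summing over $i\ge2$ and using \eqref{eq:budget} proves the claim.
\end{proof}

\end{document}
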